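# Small batches provably lower the recovery threshold of Gradient Descent in a glassy energy landscape

Claude

*Autonomous unpublished manuscript*

**Abstract.** By integrating dynamical mean field equations numerically, Kamali and Urbani found that Stochastic Gradient Descent (SGD) needs fewer random quadratic equations than Gradient Descent (GD) to recover a hidden signal. We prove a separation of this kind in their model, with $\alpha N$ equations in dimension $N\to\infty$ and initial overlap $m_0\to0$. For $\alpha\ge2.7$, SGD cycling through small batches reaches the signal in $O(\log(1/m_0))$ steps. For $1<\alpha\le2.85$, GD with the same learning rate still has overlap $m_0^{1-o(1)}$ after any constant multiple of this time. The statement on GD uses an arbitrarily weak, rapidly vanishing perturbation of the dynamics. The statement on SGD holds with or without it. We also solve exactly a normalized and averaged SGD with batch fraction $b$. Its threshold is $1/(1-b)$, which decreases to the information-theoretic limit as $b\to0$.

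## Introduction

SGD replaces the gradient of a training loss by the gradient over a small batch of data. This makes each step cheap, and it is widely thought to do more: the fluctuations of the batch gradient should keep the dynamics away from the poor minima that stop GD. In a high-dimensional inference problem this belief takes a precise form. There should be sample sizes at which SGD finds the signal while GD, run on the same data with the same learning rate, does not.

Much of the mathematical theory concerns one-pass SGD [3]. This algorithm never sees a sample twice, so it does not feel the minima of the training loss, and it can need more samples than GD [4]. Separations in favor of SGD are known for specially constructed convex problems [5].

A second line of research studies GD in glassy landscapes. The physical picture is that GD first falls onto marginally stable minima uncorrelated with the signal. It leaves them quickly only if their Hessian has an outlier eigenvalue pointing to the signal [6,7]. Such outliers have been located rigorously along finite pieces of the trajectory in multi-index models [8]. Their link with the dynamics on logarithmic time scales is left open there.

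A third line follows multi-pass SGD through Dynamical Mean Field Theory (DMFT), which is now rigorous on bounded time intervals for many models [9]. Numerical studies show an advantage for SGD in phase retrieval [10] and, most clearly, in the work of Kamali and Urbani [1] on random quadratic equations [2]. A recovery threshold, however, is a statement about unbounded times. In [1] it is obtained by extrapolating a power law, and a theory of it is left as an open problem.

Here we control the long-time dynamics of both algorithms in the model of [1]. To our knowledge this gives the first proof that reducing the batch size, at fixed learning rate, lowers the threshold for leaving the uninformative state of a glassy inference problem. Two facts drive the proof. GD lowers the training loss so much that the signal cannot destabilize any minimum it approaches. Small-batch SGD almost forgets each batch before it returns to it, and so it behaves nearly as if its data were fresh.

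## The model and the algorithms

We rescale the vectors of [1] by $\sqrt N$. The signal $e$ is uniform on the unit sphere of $\mathbb R^N$. There are $M$ independent symmetric matrices $A_\mu$, with $M/N\to\alpha$. They have zero diagonal and independent $N(0,1/2)$ entries above it. The residuals and the loss are

$$r_\mu(x)=x^TA_\mu x-e^TA_\mu e,\qquad H(x)=\tfrac14\sum_\mu r_\mu(x)^2. \tag{1}$$

We split the data into $B$ equal batches $I_1,\dots,I_B$, each a fraction $b=1/B$ of the whole. They are visited cyclically, and $j(t)$ is the batch used at time $t$. The dynamics is

$$x_{t+1}=x_t-\frac{\eta_t}{bN}\sum_{\mu\in I_{j(t)}}r_\mu(x_t)A_\mu x_t+\sigma_t\phi_t . \tag{2}$$

GD is the case $B=1$. The $\phi_t\sim N(0,I/N)$ are independent, and

$$\eta_t=\frac{\eta}{\max\{|x_t|^2,1/2\}},\qquad \sum_{t\ge0}\sigma_t^2\le\eta^2 . \tag{3}$$

The perturbation may be absent. We call it *nondegenerate* if all $\sigma_t>0$ and $\log(1/\sigma_t)=o(\sqrt t)$. An example is $\sigma_t=\sigma\exp(-t^{1/3})$ with $\sigma>0$ arbitrarily small. The scaling of $\eta$ and $b$ in (2) is that of [1], where the batches are drawn independently, the learning rate is constant and $\sigma_t=0$.

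As in [1], we start from $x_0=m_0e+\sqrt{1-m_0^2}\,e_\perp$. Here $m_0\in(0,1)$ is fixed and $e_\perp$ is a uniform unit vector orthogonal to $e$. By Proposition 1 below, the quantities

$$m_t=\langle x_t,e\rangle,\qquad q_t=|x_t|^2,\qquad \Delta_t=|x_t-e|^2$$

have deterministic limits as $N\to\infty$. Our theorems concern these limits, for which we keep the same symbols.

The relaxation time is $\tau(m_0)=\min\{t:\Delta_t\le0.15\}$. We say that an algorithm *recovers* if $\tau(m_0)=O(\log(1/m_0))$ as $m_0\to0$. This is the time scale of a linear instability toward the signal.

## Dynamical mean field theory

We write the limit as a deterministic iteration in a Hilbert space, where GD remains a descent method. The basis of this space consists of trees, as in the diagrammatic analysis of matrix iterations [11].

The *sources* are the symbols $e,e_\perp,\phi_0,\phi_1,\dots$ and one extra probe $\phi$. At finite $N$ the probe is an independent $N(0,I/N)$ vector. Let $\mathcal I$ and $\mathcal K$ be the smallest sets of labels such that:

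- $\mathcal I$ contains the sources and every pair $(k,i)\in\mathcal K\times\mathcal I$;
- $\mathcal K$ contains every $(j,\{i,i'\})$ with $1\le j\le B$ and $i,i'\in\mathcal I$, possibly equal.

Let $\mathcal X=\ell^2(\mathcal I)$, and let $\mathcal S$ be the space of symmetric Hilbert–Schmidt operators on $\mathcal X$. Write $u\odot v=(uv^T+vu^T)/2$. Unordered pairs of labels index an orthonormal basis of $\mathcal S$, so

$$\mathcal X=\overline{\rm span}(\text{sources})\oplus\bigoplus_{j=1}^B\iota_j(\mathcal S\otimes\mathcal X), \tag{4}$$

where the $\iota_j$ are isometries. We view the $j$th block of $u\in\mathcal X$ as an operator $[u]_j:\mathcal X\to\mathcal S$, defined by $\langle\rho,[u]_jv\rangle=\langle u,\iota_j(\rho\otimes v)\rangle$. With $\beta=\alpha b$, set

$$\begin{aligned}\mathcal A_j(u,v)&=u\odot v+(2\beta)^{-1/2}\big([u]_jv+[v]_ju\big),\\ \mathcal A_j^*(\rho,u)&=\rho u+(2\beta)^{-1/2}\big([u]_j^T\rho+\iota_j(\rho\otimes u)\big).\end{aligned} \tag{5}$$

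These bounded bilinear maps satisfy $\langle\mathcal A_j^*(\rho,u),v\rangle=\langle\rho,\mathcal A_j(u,v)\rangle$. Their finite-$N$ versions are $(bM)^{-1/2}(u^TA_\mu v)_{\mu\in I_j}$ and $(bM)^{-1/2}\sum_{\mu\in I_j}\rho_\mu A_\mu u$.

**Proposition 1.** *Consider a finite computation that starts from the sources and uses the maps $\mathcal A_j,\mathcal A_j^*$ and linear combinations. The coefficients may be continuous functions of earlier inner products. As $N\to\infty$, all its inner products converge in probability to those given by (5). The same holds if the $A_\mu$ have independent $N(0,1)$ diagonal entries.*

Thus (2) becomes

$$x_{t+1}=x_t-\eta_tg_t+f_{t+1},\qquad g_t=\alpha\mathcal A^*_{j(t)}(r_t,x_t),\qquad r_t=\mathcal A_{j(t)}(x_t,x_t)-ee^T, \tag{6}$$

with $f_0=x_0$ and $f_{t+1}=\sigma_t\phi_t$.

The usual memory kernels can be read off from (6). Put $C_{tu}=\langle x_t,x_u\rangle$ and $r_t^0=x_tx_t^T-ee^T$. Write $u\prec t$ if $0\le u<t$ and $j(u)=j(t)$, and let $u\preceq t$ also allow $u=t$.

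**Lemma 1.** *For any numbers $\eta_t$ and any $f_t$ in the span of the sources,*

$$r_t=r_t^0-B\sum_{u\prec t}\eta_uR_{t,u+1}C_{tu}\,r_u=\sum_{u\preceq t}G_{tu}r_u^0, \tag{7}$$

*where $G$ is defined by iterating the first equality. The response $R$ is defined by $R_{vv}=1$, $R_{tv}=0$ for $t<v$, and*

$$R_{t+1,v}=R_{tv}-\eta_t\sum_{u\preceq t}\Sigma_{tu}R_{uv}\quad(t\ge v),\qquad \Sigma_{tu}=\alpha G_{tu}C_{tu}-\tfrac{\alpha B}2\eta_uR_{t,u+1}\langle r_t,r_u\rangle . \tag{8}$$

*With $\lambda_t=\alpha\sum_{u\preceq t}G_{tu}$, we have*

$$g_t=\sum_{u\preceq t}\Sigma_{tu}x_u-\lambda_tm_te+\tfrac{\alpha}{\sqrt{2\beta}}\,\iota_{j(t)}(r_t\otimes x_t), \tag{9}$$

$$x_t=\sum_{v\le t}R_{tv}f_v+\sum_{u<t}\eta_uR_{t,u+1}\Big(\lambda_um_ue-\tfrac{\alpha}{\sqrt{2\beta}}\,\iota_{j(u)}(r_u\otimes x_u)\Big). \tag{10}$$

All proofs are in the Appendices.

## Results

**Theorem 1 (GD).** *Let $1<\alpha\le2.85$, $B=1$ and $0<\eta\le\eta_0(\alpha)$. Suppose that the perturbation is nondegenerate. Then for every $K>0$,*

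$$\max_{t\le K\log(1/m_0)}|m_t|=m_0^{1-o(1)}\qquad\text{as }m_0\to0 .$$

*In particular $\tau(m_0)/\log(1/m_0)\to\infty$. The same holds for the constant learning rate $\eta_t=\eta$.*

**Theorem 2 (SGD).** *Let $\alpha\ge2.7$, $B\ge B_0(\alpha)$ and $\eta=\frac53b$. Allow any perturbation satisfying (3), including zero. For every $\epsilon>0$ there is $t_\epsilon$, independent of $m_0$, such that*

$$\Delta_t\le\epsilon\qquad\text{for all }t\ge64\,B\log(1/m_0)+t_\epsilon .$$

The two ranges of $\alpha$ overlap, which gives our main conclusion.

**Corollary.** *Fix $\alpha\in[2.7,2.85]$, a sufficiently large $B$, the value $\eta=5/(3B)$ and a nondegenerate perturbation. The dynamics (2) recovers with $B$ batches and does not recover with one batch. The ratio of the two relaxation times diverges as $m_0\to0$.*

Define the threshold $\alpha^*$ as the infimum of those $\alpha>1$ at which recovery holds for arbitrarily small learning rates. Then

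$$\alpha^*_{\rm SGD}\le2.7<2.85\le\alpha^*_{\rm GD}.$$

The proofs also identify the mechanism. Near an uninformative critical point, the signal acts on the Hessian as a rank-one perturbation of strength $\alpha L$, where $L=|r|^2$ is the mean squared residual. It destabilizes a minimum of susceptibility $\chi$ only if $\alpha L\chi>1$. A counting argument shows that all approximate uninformative minima have $\alpha L\chi<1$ when $\alpha\le2.85$. By fitting the data, GD weakens the force that would lead it to the signal.

For SGD, the total response of the iterate to all earlier visits of the current batch stays below $0.015$ at every time. The residual on that batch is therefore close to its population value $r_t^0$, and the overlap grows exponentially.

A variant of the algorithm removes this memory completely. Let $B\ge2$, put $z_u=x_0$ for $u<0$, and iterate

$$\bar z_t=\frac1{B-1}\sum_{u=t-B+1}^{t-1}z_u,\qquad x_t=\frac{\bar z_t}{|\bar z_t|},\qquad z_t=|\bar z_t|\Big(x_t-\frac1{bM}\sum_{\mu\in I_{j(t)}}r_\mu(x_t)A_\mu x_t\Big). \tag{11}$$

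For $B=2$ this is simply SGD with constant learning rate $1/\alpha$, projected on the sphere.

**Theorem 3 (exact threshold).** *For the iteration (11), $T_t=m_t^{-2}-1$ satisfies*

$$T_t=\frac1{\alpha(1-b)}\cdot\frac1{B-1}\sum_{u=t-B+1}^{t-1}T_u\qquad(t\ge B-1). \tag{12}$$

*If $\alpha>1/(1-b)$, the algorithm recovers and $\Delta_t\to0$ exponentially. If $\alpha\le1/(1-b)$, then $\sup_tm_t=O(m_0)$.*

The threshold decreases strictly with the batch size and tends to $\alpha=1$, below which there are fewer equations than unknowns. Cancelling memory by a step with zero mean response is the idea behind orthogonal and vector message passing [12]. The averaging in (11) resembles Finito [13], except that the old contribution of the current batch is left out.

## Discussion

We have shown that in the model of [1] the batch size alone can decide whether a small overlap with the signal is amplified exponentially. The result falls short of the full numerical claim of [1] in three ways.

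First, our batches are cyclic and our learning rate is normalized by $|x_t|^2$. Independently drawn batches revisit some samples at once, so their memory terms are larger. We do not treat them.

Second, Theorem 1 needs a nondegenerate perturbation. It is used only to show that GD does not spend a positive fraction of its time at saddles with extensively many unstable directions. For exactly noiseless GD we prove the bound (B5), which gives the theorem whenever that property holds.

Third, we take $N\to\infty$ before $m_0\to0$, and we do not exclude that GD reaches the signal on longer time scales. The value $2.28$ fitted in [1] at $m_0=10^{-4}$ therefore does not contradict Theorem 1. The theorem does show that, for small learning rates, any recovery by perturbed GD at $\alpha\le2.85$ must come from subexponential growth of the overlap.

The constants $2.7$ and $2.85$ are not sharp. Finding the exact thresholds for (2) remains open.

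## Appendix A: Derivation of the DMFT equations

**Proof of Proposition 1.** First let the $A_\mu$ have Gaussian diagonals. Then, at finite $N$,

$$\langle\rho,\mathcal A_j(u,v)\rangle=(bM)^{-1/2}\,\mathsf G_j\big(\rho\otimes(u\odot v)\big),$$

where the $\mathsf G_j$ are independent standard Gaussian linear forms. By a net argument these trilinear forms have bounded norm with probability tending to one. We use Gaussian conditioning [14]: after $\mathsf G_j$ has been revealed on adaptively chosen subspaces, it is still standard Gaussian on their orthogonal complement.

List finitely many labels, with the sources first and every other label after its constituents. We attach orthonormal vectors $u_i\in\mathbb R^N$ and $\rho_k\in\mathbb R^{I_j}$ to them in this order. For the sources we use Gram–Schmidt, which changes them by $o(1)$.

- For the label $(j,\{i,i'\})$ we reveal $\mathcal A_j(u_i,u_{i'})$, that is, $\mathsf G_j$ on the slice $\mathbb R^{I_j}\otimes(u_i\odot u_{i'})$.
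- For the label $(k,i)$ we reveal $\mathcal A_j^*(\rho_k,u_i)$, where $j$ is the batch of $k$. This is $\mathsf G_j$ on the slice $\rho_k\otimes(u_i\odot\mathbb R^N)$.

The new vector is the normalized component of the revealed vector orthogonal to the earlier vectors of the same space. The linear forms giving this component are orthogonal to all earlier slices. Its norm therefore converges to $|u_i\odot u_{i'}|$ in the first case and to $(2\beta)^{-1/2}$ in the second.

Now consider $\langle\rho_k,\mathcal A_j(u_i,u_{i'})\rangle$ at the moment when the last of the labels $k,i,i'$ is created. The tensor $\rho_k\otimes(u_i\odot u_{i'})$ is orthogonal to every slice except those of $(j,\{i,i'\})$, $(k,i)$ and $(k,i')$. There are three cases.

- If none of these has been revealed, the coefficient is $O_P(N^{-1/2})$.
- If one was revealed earlier, the last vector is orthogonal to the vector revealed then, and the coefficient is zero.
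- If the last vector was created from one of them, the coefficient is the norm just computed.

These are the coefficients in (5). Each revealed vector lies in the span of the constructed vectors. After enlarging the list if necessary, the isometry from labels to vectors thus intertwines the bilinear maps up to $o_P(1)$ on any given finite set of labels. Since the maps are bounded, the errors remain $o_P(1)$ through a finite computation.

Finally, the diagonals contribute at most $C\|u\|_\infty|v|$ to $\mathcal A_j(u,v)$ and $C\|u\|_\infty|\rho|$ to $\mathcal A_j^*(\rho,u)$. With Gaussian diagonals every computed vector $u\in\mathbb R^N$ has a rotation-invariant law, so $\|u\|_\infty\to0$. Removing the diagonals therefore does not change the limit. ∎

**Proof of Lemma 1.** Suppose (9) holds before time $t$. Then (6) is a linear recursion with Green function $R$, which gives (10) at time $t$. In particular

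$$[x_t]_{j(t)}=-\frac\alpha{\sqrt{2\beta}}\sum_{u\prec t}\eta_uR_{t,u+1}\,r_u\otimes x_u. \tag{A1}$$

Inserting this in (5) gives (7), and then (9), at time $t$. ∎

## Appendix B: Proof of Theorem 1

Here $B=1$, and we drop the batch index. All finite-$N$ arguments use Gaussian diagonals. Constants do not depend on $m_0$ or $t$. Put $\mathcal L=\alpha L/4$ with $L=|r|^2$. Its gradient is $g$, and its Hessian $\mathcal H$ is given by

$$\langle u,\mathcal Hu\rangle=\alpha\langle r,\mathcal A(u,u)\rangle+2\alpha|\mathcal A(x,u)|^2 .$$

### A priori bounds

At finite $N$ the sphere has an $\epsilon$-net with $(3/\epsilon)^N$ points. At each point, $|\mathcal A(x,x)|\le C\epsilon$ has probability at most $(C'\epsilon)^M$. Since $\alpha>1$, a union bound gives $|\mathcal A(x,x)|\ge c|x|^2$ for all $x$. The construction in Appendix A transfers this inequality to $\mathcal X$. Hence $\{\mathcal L\le\alpha\}$ is bounded.

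We have $\mathcal L(x_0)\le\alpha/2$ and $\phi_t\perp g_t$. For small $\eta$, Taylor's formula and (3) give by induction

$$\mathcal L(x_{t+1})\le\mathcal L(x_t)-\tfrac12\eta_t|g_t|^2+C\sigma_t^2,\qquad \mathcal L(x_t)\le\alpha .$$

Consequently

$$|x_t|\le C,\qquad c\eta\le\eta_t\le2\eta,\qquad \sum_t|g_t|^2\le C/\eta,\qquad\sum_t|x_{t+1}-x_t|^2\le C. \tag{B1}$$

### The Hessian

Let $\mathcal X_\phi$ be the closed span of the labels in which $\phi$ occurs exactly once. If $x$ does not involve $\phi$, then (5) shows that $\mathcal H(x)$ preserves $\mathcal X_\phi$. Define

$$F(\chi)=\frac{\alpha q}{1+q\chi}-\frac{\alpha L\chi}2-\frac1\chi,\qquad\mathcal E(q,L)=\sup_{\chi>0}F(\chi).$$

The same function gives the spectral edge in [15].

**Lemma 2.** *Let $x$ not involve $\phi$.*

*(i) For all $u\in\mathcal X_\phi$ and $\chi>0$, we have $\langle u,\mathcal Hu\rangle\ge F(\chi)|u|^2+\langle\phi,u\rangle^2/\chi$.*

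*(ii) The spectral measure $\mu_{q,L}$ of $\phi$ depends only on $(q,L)$, and the minimum of its support is $\mathcal E$. Both $\mu_{q,L}$ and $\mathcal E$ are continuous in $(q,L)$.*

*(iii) If $L>0$ and $\mathcal E\ge0$, then $q>0$ and there is $\chi>0$ with $F(\chi)=0$, $F'(\chi)\ge0$ and*

$$\int\log s\,d\mu_{q,L}(s)=\alpha\log(1+q\chi)-\tfrac14\alpha L\chi^2-\log\chi-1. \tag{B2}$$

*Proof.* Let $\hat x$ and $\hat r$ be unit vectors along $x$ and $r$, not involving $\phi$. Define

$$V_1u=\iota(\hat r\otimes u),\qquad V_2u=\iota\big(\sqrt2(\hat x\odot u)\otimes\hat x\big).$$

These are isometries of $\mathcal X_\phi$ whose ranges are orthogonal to each other and to $\phi$. Since $ru=0$ and $[x]u=0$,

$$\begin{aligned}\langle u,\mathcal Hu\rangle&=\sqrt{2\alpha L}\,\langle V_1^*u,u\rangle+\big|\sqrt{2\alpha}\,x\odot u+[u]x\big|^2\\&\ge\sqrt{2\alpha L}\,\langle V_1^*u,u\rangle+q\,|\sqrt\alpha\,u+V_2^*u|^2 .\end{aligned}$$

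The first term is at least $-\frac12\alpha L\chi|u|^2-|V_1^*u|^2/\chi$. The second is at least $\frac{\alpha q}{1+q\chi}|u|^2-|V_2^*u|^2/\chi$. As $|V_1^*u|^2+|V_2^*u|^2\le|u|^2-\langle\phi,u\rangle^2$, part (i) follows.

The words in $V_1,V_2$ applied to $\phi$ form an orthonormal family indexed by a binary tree. Their span is invariant, and on it

$$\mathcal H=\sqrt{\alpha L/2}\,(V_1+V_1^*)+q(\sqrt\alpha+V_2)(\sqrt\alpha+V_2^*).$$

This operator on the tree is norm-continuous in $(q,L)$. Removing the root leaves two copies of it, the second with $q$ added at its root. For $\chi(z)=\int(s-z)^{-1}d\mu_{q,L}$ and very negative $z$, the Schur complement formula gives

$$\frac1\chi=\alpha q-z-\frac{\alpha L}2\chi-\frac{\alpha q^2\chi}{1+q\chi},$$

that is, $F(\chi(z))=z$. By analyticity this holds for all $z$ below the support, so the minimum of the support is at most $\mathcal E$. By (i), the spectrum of the tree operator lies in $[\mathcal E,\infty)$. This proves (ii).

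If $L>0$, then $F(\chi)\to-\infty$ as $\chi\to\infty$. So when $\mathcal E\ge0$, the limit $\chi=\chi(0^-)$ is finite. It satisfies $F(\chi)=0$, which forces $q>0$, and $F'(\chi)\ge0$. For $z<0$,

$$\int\log(s-z)\,d\mu_{q,L}=\alpha\log(1+q\chi(z))-\tfrac14\alpha L\chi(z)^2-\log\chi(z)-z\chi(z)-1 .$$

Indeed, both sides have derivative $-\chi(z)$, and their difference vanishes as $z\to-\infty$. Letting $z\uparrow0$ gives (B2). ∎

### The signal does not destabilize approximate minima

**Lemma 3.** *For every $\delta>0$ there is $\epsilon>0$ such that every iterate with $|m_t|\le\epsilon$, $|g_t|\le\epsilon$ and $\mathcal E_t\ge-\epsilon$ satisfies $\mathcal H_t-\alpha L_t\phi\phi^T\succeq-\delta$ on $\mathcal X_\phi$.*

*Proof.* Otherwise there are counterexamples with $\epsilon_n\to0$ and $(q_n,L_n)\to(q,L)$. Since $\mathcal H\succeq-\sqrt{2\alpha L_n}$ on $\mathcal X_\phi$, we must have $L>0$. Also $\mathcal E(q,L)\ge0$, so Lemma 2(iii) supplies $\chi$. By Lemma 2(i), it suffices to prove $\alpha L\chi<1$.

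*Step 1: a counting inequality.* This is a volume version of the Kac–Rice first moment bound. Put $h=\mathcal A(x,x)$ and $y=\mathcal A(e,e)$. Since $\alpha\langle h-y,h\rangle=\langle g,x\rangle\to0$, the Gram matrix of $(h,y)$ tends to

$$\begin{pmatrix}1-L&1-L\\1-L&1\end{pmatrix}.$$

Moreover $L<1$, because $|h|\ge c|x|^2$ and $q>0$.

Fix a small $\theta>0$. At finite $N$, let $\mathcal D$ be the set of $x$ such that $|g(x)|\le(1+\theta)\theta^4$ and such that $|x|^2$, $\langle x,e\rangle$ and the Gram matrix are within $\theta$ of their limiting values. Take $n$ large, and then let $N\to\infty$.

Let $x$ be the finite-$N$ version of the $n$th iterate and $\mathsf H$ its Hessian. By Taylor's formula, with probability tending to one $\mathcal D$ contains the ellipsoid

$$\{x+u:\ |\mathsf Hu|^2+\theta^2|u|^2\le\theta^8\}.$$

Proposition 1, applied to the moments $\langle\phi,\mathsf H^k\phi\rangle$, shows that the empirical spectrum of $\mathsf H$ converges to $\mu_{q_n,L_n}$. Writing $v_N$ for the volume of the unit ball, we get

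$$\mathbb E\,{\rm Vol}(\mathcal D)\ge v_N\theta^{4N}\exp\Big(-\frac N2\int\log(s^2+\theta^2)\,d\mu_{q_n,L_n}-o(N)\Big).$$

For an upper bound, fix a deterministic $x$. The pairs $(x^TA_\mu x,e^TA_\mu e)$ are independent Gaussians with variances $|x|^4$ and $1$ and covariance $\langle x,e\rangle^2$. The Gram condition thus has probability at most $\exp(-M(I-o_\theta(1)))$, where

$$I=\frac12\Big[\frac{1-L}{q^2}-1-\log\frac{L(1-L)}{q^2}\Big].$$

Given these pairs, the $N-2$ coordinates of $g$ orthogonal to $x$ and $e$ are independent centered Gaussians of variance $(\alpha Lq+o_\theta(1))/(2N)$. Bound their density by its maximum, and integrate over $|x|^2\le q+\theta$. This gives

$$\mathbb E\,{\rm Vol}(\mathcal D)\le v_N\theta^{4N}\exp\Big(N\Big[\frac12+\frac12\log\frac2{\alpha L}-\alpha I+o_\theta(1)\Big]\Big).$$

Compare the two bounds, and let $n\to\infty$ and then $\theta\to0$. Set $a=\alpha L\chi^2/2$. The conditions $F=0$ and $F'\ge0$ read

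$$\frac{\alpha q\chi}{1+q\chi}=1+a,\qquad(1+a)^2\le\alpha(1-a). \tag{B3}$$

In particular $1+a<\alpha$, and

$$\frac L{q^2}=\ell(\alpha,a):=\frac{2a(\alpha-1-a)^2}{\alpha(1+a)^2}.$$

With (B2) and $p=(1-L)/L$, the comparison becomes

$$0\le-\log a-1-a+\alpha\Big[\log\frac{2\alpha a\,p}{(1+a)^2(1+p)}+1-\ell p\Big]. \tag{B4}$$

*Step 2: evaluation.* Suppose that $(\alpha L\chi)^2=2\alpha aL\ge1$. Then $0<p\le k:=2\alpha a-1$. For $\alpha\le2.85$, (B3) gives $a\le0.3555$ and $k\le1.027$.

The function $\ell$ increases with $\alpha$. At $\alpha=2.85$ it is largest where $(1+a)^2=\alpha(1-a)$. This gives $\ell\le0.304$ in the whole range considered. The derivative in $p$ of the bracket in (B4) is $1/(p(1+p))-\ell\ge0.48-0.304>0$. Hence

$$0\le S(\alpha,a):=-\log a-1-a+\alpha\Big[\log\frac k{(1+a)^2}+1-k\ell\Big].$$

We have $\log k+1/k\ge1$ and $\alpha\partial_\alpha\ell\le\frac{2a}{(1+a)^2}(\alpha-1/\alpha)\le0.97$. Therefore

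$$\partial_\alpha S=\log k+\tfrac1k+2-2\log(1+a)-(1+2k)\ell-k\alpha\partial_\alpha\ell\ge3-0.61-0.93-1>0 .$$

So we may raise $\alpha$ to $2.85$. There, using $a\partial_a\ell\le\ell$,

$$a\partial_aS\ge-1-a+\alpha\Big[1+\tfrac1k-\tfrac{2a}{1+a}-(1+2k)\ell\Big]\ge-1.356+2.85\,(1.973-0.525-0.929)>0 .$$

So we may raise $a$ to $0.3555$. At that point $k=1.02635$ and $\ell=0.30326\ldots$, and

$$S\le-0.3212+2.85\times0.1065<-0.017 .$$

This is a contradiction. ∎

### The overlap as a linear response

**Lemma 4.** *Define $\psi_t\in\mathcal X_\phi$ by $\psi_0=m_0\phi$ and*

$$\psi_{t+1}=\psi_t-\eta_t(\mathcal H_t-\lambda_t\phi\phi^T)\psi_t .$$

*Then $m_t=\langle\phi,\psi_t\rangle$ and $|\lambda_t-\alpha L_t|\le C(|g_t|+|\psi_t|)$.*

*Proof.* Freeze the numbers $\eta_t,\lambda_t,m_t$. Add $\varepsilon m_0\phi$ to $f_0$ and $\varepsilon\eta_t\lambda_tm_t\phi$ to $f_{t+1}$. Let $\psi_t'$ be the derivative of the new trajectory at $\varepsilon=0$. Then

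$$\psi'_{t+1}=(1-\eta_t\mathcal H_t)\psi'_t+\eta_t\lambda_tm_t\phi .$$

The $\phi$ and $e$ components of (10) give

$$\langle\phi,\psi_t'\rangle=R_{t0}m_0+\sum_{u<t}\eta_uR_{t,u+1}\lambda_um_u=m_t .$$

Hence $\psi'=\psi$.

Next differentiate $\langle e,r_t\phi\rangle$ in (7). This gives $\sum_uG_{tu}m_u^2=2\langle e,\mathcal A(x_t,\psi_t)\phi\rangle=O(|\psi_t|)$. We also have $\langle e,r_te\rangle=\sum_uG_{tu}(m_u^2-1)$ and $\langle g_t,x_t\rangle=\alpha(L_t+\langle e,r_te\rangle)$. So

$$\lambda_t=\alpha L_t-\langle g_t,x_t\rangle+\alpha\sum_uG_{tu}m_u^2,$$

and the estimate follows. ∎

Let $U_\epsilon(t)=\#\{s<t:\mathcal E_s<-\epsilon\}$. Given $\delta\in(0,1)$, take $\epsilon\le\delta$ from Lemma 3.

While $|\psi_s|\le\epsilon$, the operator $\mathcal H_s-\lambda_s\phi\phi^T$ is bounded by a constant depending only on $\alpha$. For small $\eta$ we thus have $|\psi_{s+1}|\le2|\psi_s|$. If moreover $|g_s|\le\epsilon$ and $\mathcal E_s\ge-\epsilon$, Lemmas 3 and 4 give $|\psi_{s+1}|\le(1+C\delta)|\psi_s|$. By (B1), the number of times with $|g_s|>\epsilon$ is bounded. Therefore

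$$|m_t|\le|\psi_t|\le C_{\delta,\eta}\,m_0\exp(C\delta t)\,2^{U_\epsilon(t)} \tag{B5}$$

as long as the right side is at most $\epsilon$. This bound also holds when $\sigma_t\equiv0$.

### Time spent at saddles

The last step adapts the coupling argument for perturbed GD [16].

**Lemma 5.** *If $W=\max_{t<T}\log(1/\sigma_t)$, then $U_\epsilon(T)\le C_{\epsilon,\eta}W^2$.*

*Proof.* Suppose $t<T$ and $\mathcal E_t<-\epsilon$. The sign change $\phi_t\to-\phi_t$ extends to an isometry of $\mathcal X$ that preserves $\mathcal L$ and fixes $x_t$. Let $\tilde x_s$ be the image of $x_s$, and put $d_s=x_s-\tilde x_s$. Then $d_{t+1}=2\sigma_t\phi_t$, and

$$d_{s+1}=(1-\eta_sK_s)d_s\qquad(s>t),$$

where $K_s$ is the average of the Hessian over the segment $[\tilde x_s,x_s]$. We have $K_t=\mathcal H_t$, $\|K_{s+1}-K_s\|\le C|x_{s+1}-x_s|$ and $1-\eta_sK_s\succeq1/2$.

Let $\varrho_s=\langle d_s,K_sd_s\rangle/|d_s|^2$. Multiplication by $1-\eta_sK_s$ reweights the spectral measure by a decreasing function, so it does not increase the Rayleigh quotient of $K_s$. Hence

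$$\varrho_{s+1}\le\varrho_s+C|x_{s+1}-x_s| .$$

By Lemma 2(ii) and compactness, the spectral measure of $\phi_t$ for $\mathcal H_t$ gives mass at least $c_\epsilon>0$ to $(-\infty,-0.9\epsilon)$. So there is $n_0=n_0(\epsilon,\eta)$ such that $n_0$ factors $1-\eta_s\mathcal H_t$ bring the Rayleigh quotient of $\phi_t$ below $-0.8\epsilon$.

Suppose that $\sum_{s=t}^{t+n}|x_{s+1}-x_s|\le\gamma$, with $\gamma=\gamma(\epsilon,\eta)$ small enough. Then $\varrho_s\le-\epsilon/2$ for $t+n_0<s\le t+n$. Since $|d_{s+1}|\ge(1-\eta_s\varrho_s)|d_s|$, we get

$$2\gamma\ge|d_{t+n+1}|\ge2^{-n_0}\sigma_t(1+c\eta\epsilon)^{n-n_0}.$$

This fails for $n=\lceil C'_{\epsilon,\eta}W\rceil$. For that $n$ the path is longer than $\gamma$, so $\sum_{s=t}^{t+n}|x_{s+1}-x_s|^2\ge\gamma^2/(n+1)$. Summing over all such $t$ and using (B1) gives $U_\epsilon(T)\le C(n+1)^2/\gamma^2$. ∎

For a nondegenerate perturbation, $U_\epsilon(T)=o(T)$ uniformly in $m_0$. For $t\le K\log(1/m_0)$, the right side of (B5) is then at most $m_0^{1-C\delta K-o(1)}$. Since $\delta$ is arbitrary, Theorem 1 follows. ∎

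## Appendix C: Proof of Theorem 2

Put $\omega=\eta B=5/3$ and $h=\alpha\eta$. Then $hB\ge4.5$, and $h\to0$ as $B\to\infty$. Define

$$\rho_t=\frac{r_t}{\sqrt{q_t}},\qquad\rho^0_t=\frac{r^0_t}{\sqrt{q_t}},\qquad c_{tu}=\frac{C_{tu}}{\sqrt{q_tq_u}},\qquad\nu_t=\frac{q_t+q_t^{-1}}2 .$$

While all $q_u\ge1/2$, equations (7) and (8) become

$$\rho_t=\rho_t^0-\omega\sum_{u\prec t}R_{t,u+1}c_{tu}\rho_u=\rho^0_t+\sum_{u\prec t}\hat G_{tu}\rho^0_u, \tag{C1}$$

$$\eta_t\Sigma_{tt}=h,\qquad\eta_t\Sigma_{tu}=h\Big[\hat G_{tu}c_{tu}-\frac\omega2R_{t,u+1}\frac{\langle\rho_t,\rho_u\rangle}{\sqrt{q_tq_u}}\Big]\quad(u\prec t), \tag{C2}$$

where $\hat G_{tu}=G_{tu}\sqrt{q_u/q_t}$. For $q\in[3/4,9/8]$ we have $1\le\nu\le\bar\nu:=25/24$ and $|\rho^0|^2\le2\bar\nu$. Fix $\theta=1.001$.

### The memory stays small

**Lemma 6.** *For large $B$, we have $3/4\le q_t\le9/8$ for all $t$, and*

$$\sum_{k\ge1}\theta^k\sup_{t\ge kB}|R_{t,t-kB+1}|\le0.015 .$$

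*Proof.* Assume both statements for times up to $T$. Since $0.015\,\omega=1/40$, iterating (C1) gives

$$\sum_{k\ge1}\theta^k\sup_{t\le T}|\hat G_{t,t-kB}|\le\tfrac1{39},\qquad|\rho_t|^2\le\big(\tfrac{40}{39}\big)^2\tfrac{25}{12}. \tag{C3}$$

By (C2), $|\eta_t\Sigma_{t,t-kB}|\le h\gamma_k$ for $t\le T$, where

$$\sum_{k\ge1}\theta^k\gamma_k\le\tfrac1{39}+\tfrac1{80}\cdot\tfrac43\big(\tfrac{40}{39}\big)^2\tfrac{25}{12}<0.0622 .$$

Hence $|R_{tv}|\le\bar R(t-v)$ for $t\le T+1$. Here $\bar R(0)=1$, $\bar R$ vanishes at negative arguments, and

$$\bar R(n+1)=(1-h)\bar R(n)+h\sum_{k\ge1}\gamma_k\bar R(n-kB).$$

For any $K$, let $S(n)=\sum_{k=0}^K\theta^k\bar R(n+kB)$, and put $\vartheta=1-0.9378h$. Then $S(n+1)\le\vartheta S(n)$ for $0\le n<B$, and $S(0)\le1+\theta S(B)$. Also $\vartheta^B\le\exp(-4.22)<1/68$. Bounding $\theta S(B-1)$ and letting $K\to\infty$ gives, for small $h$,

$$\sum_{k\ge1}\theta^k\bar R(kB-1)\le\frac{\theta\vartheta^{B-1}}{1-\theta\vartheta^B}\le\frac{\theta}{\vartheta(68-\theta)}<0.015 .$$

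We turn to the norm. We have $\langle g,x\rangle=\alpha(|r|^2+\langle e,re\rangle)$. By (5) and (A1), $g/\alpha=(2\beta)^{-1/2}\iota_j(r\otimes x)+O(|r|)$. As $h/\beta=\omega$ and $2-\omega/2=7/6$, it follows that

$$q_{t+1}-q_t=-h\Big[\frac76|\rho_t|^2+\frac2{\sqrt{q_t}}\langle e,\rho_te\rangle\Big]+O(h^{3/2}|\rho_t|^2)+\sigma_t^2 . \tag{C4}$$

With $\rho^0$ in place of $\rho$, the bracket equals $|\rho^0|^2/6+q-1/q$. This is at most $-17/72$ at $q=3/4$ and at least $17/72$ at $q=9/8$. By (C3), the replacement changes the bracket by at most

$$\tfrac76\cdot\tfrac{25}{12}\Big[\big(\tfrac{40}{39}\big)^2-1\Big]+\tfrac2{39}\cdot\tfrac43<0.2<\tfrac{17}{72}.$$

Since $\sigma_t^2\le h^2$, the step points inward near both ends of the interval. Every step is $O(h)$, so $q_{T+1}\in[3/4,9/8]$. This closes the induction. ∎

### A Lyapunov function

Let $\xi_t=2m_t^2/(1+q_t^2)\in[0,1]$ and $Y_t=\sqrt{1-\xi_t}$. Define

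$$P_t=\max_{u\le t}\theta^{-(t-u)/B}Y_u,\qquad Q_t=\max_{u\le t}\theta^{-(t-u)/B}Y_u\sqrt{\xi_u/\xi_t}.$$

**Lemma 7.** *Let $B$ be large. If $m_t>0$ and $\xi_u\le2\xi_t$ for all $u\le t$, then $m_{t+1}>0$ and*

$$\log\frac{\xi_{t+1}}{\xi_t}\ge h\Big[\frac{Y_t^2}3-\frac{Y_tP_t}8-\frac{2Y_tQ_t}{15}-0.003P_t^2\Big]-\sigma_t^2 . \tag{C5}$$

*Proof.* We omit the index $t$. Write $x=\sqrt q\,(ce+sv)$, with $s\ge0$ and $v$ a unit vector orthogonal to $e$. Then

$$c^2=\nu\xi,\qquad s\le Y,\qquad|\rho^0|^2=2\nu Y^2,\qquad Q\le\sqrt2P .$$

By (C3), $\zeta=\rho-\rho^0$ satisfies $|\zeta|\le\sqrt{2\bar\nu}\,P/39$. From (5) and (A1),

$$\frac{m_{t+1}-m_t}{hm_t}=-\frac1{\sqrt q}\Big(\langle e,\rho e\rangle+\frac sc\langle e,\rho v\rangle\Big)+\frac Z2,\qquad Z=\frac\omega q\sum_{u\prec t}R_{t,u+1}\langle\rho,\rho_u\rangle\frac{c_u}c .$$

The bounds below show that the right side is $O(P)$, so $m_{t+1}>0$. Combining it with (C4), we find that $\log(\xi_{t+1}/\xi_t)$ is at least

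$$h\Big[\frac7{6\nu}|\rho|^2-\frac2{\sqrt q}\Big(1-\frac1\nu\Big)\langle e,\rho e\rangle-\frac{2s}{c\sqrt q}\langle e,\rho v\rangle+Z\Big]-O(h^{3/2}P^2)-\sigma_t^2 .$$

For $\rho=\rho^0$ and $Z=0$, the bracket equals $Y^2/3+\frac2q(1-1/\nu)$. The second of these terms absorbs the contribution of $\langle e,\zeta e\rangle$, because $\sqrt q\,|\zeta|\le1$. The term in $|\zeta|^2$ is nonnegative. Three errors remain.

First,

$$\frac7{3\nu}|\rho^0||\zeta|\le\frac{14\sqrt{\bar\nu}}{3\cdot39}\,YP\le0.1222\,YP .$$

Second, $|\langle e,\rho_u^0v\rangle|\le\sqrt{q_u\nu_u\xi_u}\,Y_u$ and $q_u\nu_u\le145/128$. So

$$\frac{2s}{c\sqrt q}|\langle e,\zeta v\rangle|\le\frac2{39}\sqrt{\frac43\cdot\frac{145}{128}}\;YQ\le0.0631\,YQ .$$

Third, we use

$$|\rho|\le\sqrt{2\nu}\,(Y+0.0262P),\qquad|\rho_u|\le\sqrt{2\bar\nu}\,(Y_u+P_u/39),\qquad\frac{|c_u|}c\le\sqrt{\frac{\bar\nu\xi_u}{\nu\xi}} .$$

With $P_u\le\theta^{(t-u)/B}P$ and Lemma 6, these give

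$$|Z|\le\tfrac5{72}(Y+0.0262P)(Q+0.0363P).$$

The three errors add up to at most $0.1248\,YP+0.1326\,YQ+0.0027P^2$. This proves (C5) for small $h$. ∎

### Convergence

*Growth.* Initially $\xi_0=m_0^2$. Suppose $\xi$ has been nondecreasing up to time $t$, and $\xi_t\le1/2$. Then $Q\le Y$ and $P\le1$. The bracket in (C5) is at least $Y^2/5-Y/8-0.003>0.008$. Hence $\log\xi$ increases by at least $0.007h$. By induction $\xi$ reaches $1/2$ within $64B\log(1/m_0)+1$ steps.

*No return.* When $\xi_t\ge1/2$, the condition $\xi_u\le2\xi_t$ is automatic, and $Q\le2^{-1/2}$. If also $\xi_t\le0.51$, then $Y\ge0.7$ and the bracket exceeds $0.006$. Otherwise $\log\xi$ falls by at most $O(h)$ in one step. So $\xi\ge1/2$ and $m>0$ at all later times.

*Contraction.* Suppose $Y_u^2\le y\le1/2$ for all $u\ge t_1$. After a delay independent of $m_0$, the times before $t_1$ are negligible in $P$ and $Q$, and $\sigma_t^2\le h^2y$. Then $P^2\le y$. Also $Q^2\le y$, because $Y_u^2\xi_u\le y(1-y)$ and $\xi_t\ge1-y$.

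When $Y_t^2\ge0.7y$, the bracket is at least

$$\Big(\tfrac{0.7}3-\tfrac{31}{120}\sqrt{0.7}-0.003\Big)y>0.014\,y .$$

At other times $\log\xi$ falls by at most $O(hy)$. After a further delay independent of $m_0$, we therefore have $Y_t^2\le0.8y$ forever.

Iterating from $y=1/2$ makes $Y_t$ arbitrarily small. Finally,

$$(1-q_t)^2+2(q_t-m_t^2)=(1+q_t^2)Y_t^2,$$

and $m_t>0$, so $\Delta_t\le CY_t^2$. This proves Theorem 2. ∎

## Appendix D: Proof of Theorem 3

We show by induction that, for $u\ge0$, the vector $z_u-m_0e$ lies in block $j(u)$ of (4). If this holds before time $t$, then $\langle\bar z_t,e\rangle=m_0$ and $[x_t]_{j(t)}=0$. By (5), $r_t=r_t^0$ and

$$z_t=m_0e-\frac{|\bar z_t|}{\sqrt{2\beta}}\,\iota_{j(t)}(r_t^0\otimes x_t).$$

This closes the induction.

Since $|r_t^0|^2=2(1-m_t^2)$ and $|\bar z_t|=m_0/m_t$, we have $|z_t-m_0e|^2=m_0^2T_t/\beta$. For $t\ge B-1$, the $B-1$ terms of $\bar z_t-m_0e$ lie in distinct blocks, so they are orthogonal. As $|\bar z_t-m_0e|^2=m_0^2T_t$ and $\beta(B-1)=\alpha(1-b)$, we obtain (12).

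The same computation shows that $T_0,\dots,T_{B-2}$ are positive multiples of $m_0^{-2}-1$, with factors independent of $m_0$. If $\alpha(1-b)>1$, then (12) gives $T_t\le Cm_0^{-2}\exp(-ct)$. Otherwise it gives $T_t\ge c(m_0^{-2}-1)$ for all $t$. Since $m_t>0$ and $\Delta_t=2(1-m_t)$, both claims follow. ∎
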